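# From Response Tracking to Acceleration: Optimal Use of Lower-Level Predictions in Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-function penalty methods for bi-level optimization need a lower-level response at every iteration. A learned model can supply one cheaply, but with no guarantee of accuracy. We determine how much such predictions can save when the lower-level objective is smooth and satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. Without predictions, the optimal cost of finding an $\epsilon$-stationary point of the penalty is of order $\kappa\epsilon^{-2}$. We give a first-order method that retains this rate for every predictor and improves it continuously to $\sqrt\kappa\,\epsilon^{-2}$ as the prediction errors decrease, without knowing those errors. A lower bound shows that the entire trade-off is optimal for deterministic methods, up to constants and a lower-order additive term.

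## 1 Introduction

Hyperparameter selection, data reweighting, and meta-learning choose one variable according to the result of training another. Bi-Level Optimization (BLO) expresses this dependence as

$$\min_{x,y}F(x,y)\qquad\text{s.t.}\qquad y\in\mathcal S(x):=\arg\min_z f(x,z).$$

Gradient methods for BLO differentiate through a lower-level solver (Franceschi et al., 2018), differentiate its optimality condition (Ghadimi & Wang, 2018), or penalize its suboptimality (Shen & Chen, 2023). We study the last approach. For a fixed $\lambda>0$, it minimizes

$$P_\lambda(x,y):=F(x,y)+\lambda G(x,y),\qquad G(x,z):=f(x,z)-v(x),\qquad v(x):=\min_zf(x,z).\tag{1}$$

SUPRO (Anonymous, 2026) estimates $\nabla v$ using learned responses. Its main result, Theorem 4.4, proves convergence to stationarity of $P_\lambda$ for any predictor. The resulting worst-case gradient cost scales as $\kappa^2\epsilon^{-2}$ and does not improve with prediction quality. Its prediction-dependent Corollary A.6 gives $\kappa\epsilon^{-2}$ even with exact responses, a rate already attainable without predictions (Yang et al., 2022). This leaves a question: can untrusted predictions beat the best prediction-free method, and how accurate must they be?

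We answer it with Damped Accelerated Response Optimization (DARO). Let $\ell$ be the smoothness scale, $\Delta$ the initial gap, and $E$ the sum of the lower-level gaps of all predictions used. Our contributions are:

- We prove that DARO finds an $\epsilon$-stationary point of $P_\lambda$ in
$$O\Big(\frac{\ell}{\epsilon^2}\min\Big\{\kappa\Delta,\ \sqrt{\kappa\Delta(\Delta+\lambda E)}\Big\}+\kappa\log^2(2\kappa)\Big)$$
gradient and predictor calls. The predictor is arbitrary and $E$ is unknown.
- We prove a matching lower bound for the leading term at every prediction accuracy. It covers deterministic methods that may also use exact lower-level gradients to repair predictions.
- We identify the accuracy at which predictions become useful. A uniform gap $\delta$ improves the worst-case order precisely when $\lambda\delta\ll\epsilon^2/\ell$, and gives full acceleration when $\lambda\delta\lesssim\epsilon^2/(\ell\sqrt\kappa)$.

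## 2 Related Works

**Bi-Level and Minimax Optimization.** Minimizing (1) is a nonconvex–PL minimax problem. For that class, Yang et al. (2022) attain $O(\kappa\epsilon^{-2})$, and Pan & Li (2026) prove a matching deterministic lower bound. These are the closest results, and they form the prediction-free endpoint of our trade-off. Our fallback is a variant of the Catalyst-AGDA method of Yang et al. (2022), analyzed with a potential of the type used by Yang et al. (2020). Chen et al. (2024) obtain hypergradient guarantees by also assuming Lipschitz Hessians and a PL condition on the penalized objective. We assume neither.

**Inexact Oracles and Predictions.** With exact inner maximization, square-root acceleration follows from accelerated proximal-point methods (Carmon et al., 2018; Kong & Monteiro, 2021). This is the other endpoint. In convex optimization, Devolder et al. (2014) treat approximate maximizers as inexact oracles, and intermediate gradient methods trade acceleration against error accumulation (Devolder et al., 2013; Kamzolov et al., 2017). Our predictive step is such a method. Restarting after sufficient movement appears in Li & Lin (2022). Our additions are a growing restart threshold and a charging argument for unknown, irregular errors. The goal of exploiting good predictions while tolerating bad ones follows Lykouris & Vassilvitskii (2018).

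**Oracle Lower Bounds.** We use the maximum-of-coordinates function and resisting oracles of Nemirovski & Yudin (1983), and the zero-chains of Carmon et al. (2021). Related block constructions appear in Li & Pan (2026) and Pan & Li (2026). Lower bounds for inexact oracles do not directly apply here, because the algorithm can query $f$ and correct its predictions. Our construction makes both predicting and correcting slow while preserving a global PL inequality.

## 3 The Proposed Method

### 3.1 From Response Tracking to Proximal Subproblems

Let $L_F$ and $L$ be the smoothness constants of $F$ and $f$, and let $\mu$ be the PL constant. Write $w=(x,y)$ and set

$$\kappa=\frac L\mu,\qquad \ell=L_F+2\lambda L,\qquad r=\frac{\epsilon}{13\ell},\qquad \tau=\frac{\ell r^2}2.$$

For a center $c$, define

$$H_c(w,z)=F(w)+\lambda f(w)-\lambda f(x,z)+\ell\|w-c\|^2,\qquad Q_c(w)=P_\lambda(w)+\ell\|w-c\|^2.$$

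Each $H_c(\cdot,z)$ is $\ell$-strongly convex and $3\ell$-smooth, and

$$Q_c(w)=H_c(w,z)+\lambda G(x,z)=\max_{z'}H_c(w,z').\tag{2}$$

Thus $Q_c$ is $\ell$-strongly convex, and every prediction gives a valid lower model of it. Denote its minimizer by $\hat c$ and its minimum by $Q_c^*$.

A *predictor* is any procedure that receives $x$ and returns some $\xi\in\mathbb R^{d_y}$. It may depend on the whole history. A *step* evaluates $\nabla F(w)$, $\nabla f(w)$, and $\nabla f(x,z)$ for one pair $(w,z)$, and calls the predictor at most once.

### 3.2 Damped Predictive Acceleration

Fix an integer *damping* $N\in[4\sqrt\kappa,2\kappa]$. Let $t_N$ be the largest number of the form $4^kN$ that is at most $8\kappa$, so $t_N>2\kappa$. Starting from $w_N=s_N=c$, for $t=N+1,\dots,t_N$ set $\beta=2/t$, $\gamma=16\kappa/t^2$, and

$$\begin{aligned}u_t&=\frac{(\gamma-\beta)w_{t-1}+\beta(1-\beta)s_{t-1}}{\gamma-\beta^2},& g_t&=\nabla_wH_c(u_t,\xi_t),\\ s_t&=(1-\beta)s_{t-1}+\beta\Big(u_t-\frac{g_t}{\ell}\Big),& w_t&=(1-\gamma)w_{t-1}+\gamma\Big(u_t-\frac{g_t}{4\ell\kappa}\Big).\end{aligned}\tag{3}$$

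Here $\xi_t$ is the prediction at the $x$-component of $u_t$. At the checkpoints $t=4^kN$, $k\ge1$, we move the center to $w_t$ if

$$\|w_t-c\|>(1-2^{-k})r.\tag{4}$$

Because the threshold grows, a late move requires two successive checkpoints to disagree. We charge this disagreement to descent or to prediction error.

### 3.3 Certified Correction and Adaptive Damping

If (4) never holds, we use the computable certificate

$$\Gamma_c(w,z)=\frac1{2\ell}\|\nabla_wH_c(w,z)\|^2+\frac{\lambda}{2\mu}\|\nabla_zf(x,z)\|^2.$$

The routine $\mathsf{Correct}_c(w,z;\tau')$ repeats the simultaneous update

$$w^+=w-\frac1{3\ell}\nabla_wH_c(w,z),\qquad z^+=z-\frac1{8L}\nabla_zf(x,z)\tag{5}$$

and returns the first pair with $\Gamma_c\le\tau'$. Its output either moves the center or certifies that the center is nearly stationary.

A *phase* is the work done at one center. A *run* is a sequence of phases with the same damping. We double $N$ and restart once a run has made more than

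$$B_N=1700N\Delta/\tau+45\kappa\log(2\kappa)\tag{6}$$

steps. When $N$ would exceed $2\kappa$, a final run uses corrections alone. Algorithm 1 in Appendix A.1 gives the full procedure.

## 4 Non-asymptotic Theory of Predictive Acceleration

**Assumption 4.1** (Smoothness and lower-level geometry)**.** On $\mathbb R^{d_x+d_y}$, $\nabla F$ is $L_F$-Lipschitz and $\nabla f$ is $L$-Lipschitz. Every $\mathcal S(x)$ is nonempty, and $\frac12\|\nabla_zf(x,z)\|^2\ge\mu G(x,z)$ for all $(x,z)$, where $0<\mu\le L$.

**Assumption 4.2** (Initial gap)**.** The initial points $w_0=(x_0,y_0)$ and $\xi_0$ satisfy $P_\lambda(w_0)-\inf P_\lambda+\lambda G(x_0,\xi_0)\le\Delta$, where $\Delta>0$.

These are the hypotheses of SUPRO on the whole space, with its block smoothness constants merged. Neither convexity nor uniqueness of the response is required. The *gap* of a prediction $\xi$ at $x$ is $G(x,\xi)$.

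**Theorem 4.3** (Cost at fixed damping)**.** *Suppose Assumptions 4.1 and 4.2 hold. Consider a run with damping $N$ at any time before the final correction, and let $E_N$ be the sum of its prediction gaps so far. The run has made at most*

$$\frac{850}{\tau}\Big(N\Delta+\frac{2\kappa\lambda E_N}{N}\Big)+45\kappa\log(2\kappa)\tag{7}$$

*steps.*

Larger damping slows descent but reduces the cost of errors. Doubling balances these effects without observing $E_N$.

**Theorem 4.4** (Joint convergence with untrusted predictions)**.** *Under Assumptions 4.1 and 4.2, for every predictor and every $\epsilon>0$, DARO returns $w=(x,y)$ and $\xi$ with*

$$\|\nabla P_\lambda(w)\|+\lambda\kappa\|\nabla_zf(x,\xi)\|\le\epsilon.\tag{8}$$

*Let $E$ be the sum of all prediction gaps and $T$ the number of steps. For an absolute constant $C$,*

$$T\le C\Big[\frac{\ell}{\epsilon^2}\min\Big\{\kappa\Delta,\sqrt{\kappa\Delta(\Delta+\lambda E)}\Big\}+\kappa\log^2(2\kappa)\Big].\tag{9}$$

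*In particular, if the average prediction gap is at most $\delta$, then $T=O(\mathcal T(\delta)+\kappa\log^2(2\kappa))$, where*

$$\mathcal T(\delta):=\frac{\ell\Delta}{\epsilon^2}\min\Big\{\kappa,\ \sqrt\kappa+\kappa\frac{\ell\lambda\delta}{\epsilon^2}\Big\}.$$

For $\lambda\kappa\ge1$, (8) bounds SUPRO's joint squared residual by $\epsilon^2$. SUPRO's safeguarded response module can itself serve as the predictor, with its internal corrections counted as predictor cost. Then $E$ is the cumulative tracking error bounded by its Theorem 4.2.

The table compares leading worst-case costs, divided by $\ell\Delta/\epsilon^2$, when $L_F\lesssim\lambda L$. Each $E$ is measured along that method's own queries.

| Result | Any predictor | Total gap $E$ | Exact predictions |
|---|---|---|---|
| SUPRO, Theorem 4.4 | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| SUPRO, proof of Corollary A.6 | no bound | $\kappa(1+\lambda E/\Delta)$ | $\kappa$ |
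| Yang et al. (2022) | $\kappa$ | $\kappa$ | $\kappa$ |
| DARO | $\kappa$ | $\min\{\kappa,\sqrt{\kappa(1+\lambda E/\Delta)}\}$ | $\sqrt\kappa$ |

The first row follows from SUPRO's condition (26). With $K_b$ corrections per iteration, it permits a worst-case step size of order $\min\{K_b,\kappa\}/(\lambda L\kappa^2)$.

**Optimality.** For the lower bound, one call at $(x,z)$ returns the values and gradients of $F$ and $f$, together with a prediction $\pi(x)$.

**Theorem 4.5** (Lower bound at every prediction accuracy)**.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $L,\lambda,\Delta,\epsilon>0$, $\delta\ge0$, and $L_F=\lambda L$, and suppose $\kappa\ge C_0$ and $\ell\Delta/\epsilon^2\ge C_0$. For every deterministic algorithm making at most $c_0\mathcal T(\delta)$ calls, there are $F,f$ satisfying Assumptions 4.1 and 4.2 at the origin, and a fixed map $\pi$ with*

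$$G(x,\pi(x))\le\delta\qquad\text{for all }x,$$

*such that the output satisfies $\|\nabla P_\lambda(w)\|>\epsilon$.*

If also $\ell\Delta/\epsilon^2\ge\kappa$, the additive term in (9) is absorbed. The complexity of this class is then $\Theta(\mathcal T(\delta))$, with no logarithmic gap.

The dependence on $E$ is optimal as well. Given $E$, put $X=\ell\epsilon^{-2}\sqrt{\kappa\Delta(\Delta+\lambda E)}$, $X_0=\ell\epsilon^{-2}\sqrt\kappa\,\Delta$, and $\delta=E/X$. Any $X$ predictions have total gap at most $E$. Since $X\ge X_0$,

$$\mathcal T(\delta)=\min\Big\{\frac{\ell\kappa\Delta}{\epsilon^2},\ X_0+\frac{X^2-X_0^2}{X}\Big\}\ge\min\Big\{\frac{\ell\kappa\Delta}{\epsilon^2},X\Big\}.$$

**Scope.** Like SUPRO's theorem, these results concern a fixed penalty and exact gradients. DARO uses restarts and needs $\epsilon$, $\Delta$, and the problem constants. It returns one certified point instead of bounding an average residual. The lower bound is for deterministic methods in high dimension with $L_F=\lambda L$, so it does not settle the dependence on $\lambda$ at fixed $L_F$. Appendices A.2 and A.3 contain the proofs.

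## 5 Conclusion

We characterized the benefit of response predictions for value-function penalties with a PL lower level. Predictions can save a factor of up to $\sqrt\kappa$ over the optimal prediction-free rate. One method attains the optimal saving at every accuracy level without knowing that level, and retains the prediction-free rate when predictions fail.

## References

Anonymous. From nested solving to predictive tracking: Learning lower-level dynamics for bi-level optimization. Submission to ICLR 2027, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Math. Program.*, 2021. Numbering follows arXiv:1711.00841.

L. Chen, J. Xu, and J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.

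O. Devolder, F. Glineur, and Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

D. Kamzolov, P. Dvurechensky, and A. Gasnikov. Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036, 2017.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

W. Kong and R. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. *SIAM J. Optim.*, 2021.

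H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*, 2022.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

H. Shen and T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

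J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

## A Appendix

### A.1 Algorithm

**Algorithm 1** Damped Accelerated Response Optimization (DARO)

1. Compute $(w^{\rm init},z^{\rm init})=\mathsf{Correct}_{w_0}(w_0,\xi_0;\tau)$.
2. Perform runs with $N=2^i\lceil4\sqrt\kappa\rceil\le2\kappa$, for $i=0,1,\dots$. Abandon a run once it has made more than $B_N$ steps. If no run returns, perform a last run with no budget, omitting (a).
3. Each run starts from $c=w_0$ and $(\bar w,\bar z)=(w^{\rm init},z^{\rm init})$, and repeats the following phase.
   - (a) Execute (3). At the first checkpoint satisfying (4), set $c\leftarrow w_t$ and begin the next phase.
   - (b) Set $(\bar w,\bar z)\leftarrow\mathsf{Correct}_c(\bar w,\bar z;\tau)$. If $\|\bar w-c\|>3r$, set $c\leftarrow\bar w$ and begin the next phase.
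   - (c) Return $\mathsf{Correct}_c(\bar w,\bar z;\tau/\kappa)$. This final correction is exempt from the budget.

### A.2 Proofs for Predictive Acceleration

#### A.2.1 Consequences of smoothness and PL geometry

Under Assumption 4.1, we have $\|\nabla_zf\|^2\le2LG$ and $\operatorname{dist}(z,\mathcal S(x))^2\le2G(x,z)/\mu$ (Karimi et al., 2016). Moreover, $v$ is continuously differentiable, with $\nabla v(x)=\nabla_xf(x,z^*)$ for every $z^*\in\mathcal S(x)$ (Nouiehed et al., 2019, Lemma A.5). Taking a nearest $z^*$ gives

$$\|\nabla_xG(x,z)\|\le L\sqrt{2G(x,z)/\mu}\le\kappa\|\nabla_zf(x,z)\|.\tag{10}$$

As in SUPRO's Lemma A.7, (10) makes $\sqrt{G(\cdot,z)+\iota}$ Lipschitz with constant $L/\sqrt{2\mu}$ for every $\iota>0$. Letting $\iota\downarrow0$ and squaring,

$$G(x',z)\le2G(x,z)+L\kappa\|x'-x\|^2.\tag{11}$$

**Lemma A.1** (Models from a prediction)**.** *For $u=(x,y)$ and any $\xi$, let $q=H_c(u,\xi)$, $g=\nabla_wH_c(u,\xi)$, and $e=\lambda G(x,\xi)$. Then, for every $w$,*

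$$Q_c(w)\ge q+\langle g,w-u\rangle+\frac\ell2\|w-u\|^2,\qquad Q_c\Big(u-\frac g{4\ell\kappa}\Big)\le q-\frac{\|g\|^2}{8\ell\kappa}+2e.$$

*Proof.* The first bound follows from (2) and strong convexity. By (2), (11), and $3\ell/2+\lambda L\kappa\le2\ell\kappa$,

$$Q_c(w)\le q+\langle g,w-u\rangle+2\ell\kappa\|w-u\|^2+2e.$$

Substitute $w=u-g/(4\ell\kappa)$. □

#### A.2.2 The two updates

Put $D(c)=P_\lambda(c)-Q_c^*$. Strong convexity gives $D(c)\ge\frac\ell2\|c-\hat c\|^2$.

**Lemma A.2** (Predictive accuracy)**.** *Let $\mathcal E$ be $\lambda$ times the sum of the prediction gaps in a phase, and set $R=2N^2D(c)+32\kappa\mathcal E$. Every $w_t$ of that phase, including $w_N$, satisfies*

$$Q_c(w_t)-Q_c^*\le\frac R{t^2},\qquad\|w_t-\hat c\|\le\frac rt\sqrt{R/\tau}.$$

*Proof.* Since $4\sqrt\kappa\le t\le8\kappa$, we have $\beta\le\gamma\le1$. Also $\gamma=4\kappa\beta^2$. Take $q,g,e$ from Lemma A.1 at $(u_t,\xi_t)$. Expanding the update of $s_t$, and using convexity of the squared norm and the lower model at $\hat c$, gives

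$$\frac\ell2\|s_t-\hat c\|^2\le(1-\beta)\frac\ell2\|s_{t-1}-\hat c\|^2+\beta(Q_c^*-q)-\beta(1-\beta)\langle g,s_{t-1}-u_t\rangle+\frac{\beta^2}{2\ell}\|g\|^2.$$

Convexity of $Q_c$ and Lemma A.1 also give

$$Q_c(w_t)\le(1-\gamma)Q_c(w_{t-1})+\gamma q-\frac{\beta^2}{2\ell}\|g\|^2+2\gamma e,$$

$$0\le(\gamma-\beta)\big[Q_c(w_{t-1})-q-\langle g,w_{t-1}-u_t\rangle\big].$$

Add the three inequalities. The inner products cancel by the choice of $u_t$. For $A_t=Q_c(w_t)-Q_c^*+\frac\ell2\|s_t-\hat c\|^2$, we obtain $A_t\le(1-\beta)A_{t-1}+2\gamma e$, and hence

$$t^2A_t\le(t-1)^2A_{t-1}+32\kappa e.$$

Sum this from $A_N\le2D(c)$. The distance bound follows from strong convexity. □

**Lemma A.3** (Certified correction)**.** *For all $(w,z)$, $Q_c(w)-Q_c^*\le\Gamma_c(w,z)$. In particular, $\Gamma_c\le\tau$ implies $\|w-\hat c\|\le r$. From a pair with certificate $\Gamma_0$, the routine $\mathsf{Correct}_c$ reaches tolerance $\tau'$ within $32\kappa\log_+(2\Gamma_0/\tau')+18\kappa$ steps.*

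*Proof.* Drop the subscript $c$. Let $d(z)=\min_wH(w,z)\le Q^*$, with minimizer $w(z)$. Set

$$a=\lambda L\le\ell/2,\qquad g=\nabla_wH(w,z),\qquad h=\nabla_zH(w,z).$$

Strong convexity and PL give

$$Q(w)-d(z)\le\frac{\|g\|^2}{2\ell}+\frac{\kappa\|h\|^2}{2a}=\Gamma.$$

This proves the first claim. It also shows that $W=H(w,z)-2d(z)+Q^*$ lies in $[0,2\Gamma]$.

The map $w(z)$ is $(a/\ell)$-Lipschitz. Hence $\nabla d(z)=\nabla_zH(w(z),z)$ is $(3a/2)$-Lipschitz, and $\|\nabla d(z)-h\|\le(a/\ell)\|g\|$. Update (5) has $z^+=z+\sigma h$ with $\sigma=1/(8a)$. Smoothness and Young's inequality give

$$H(w^+,z^+)-H(w,z)\le-\frac{\|g\|^2}{6\ell}+\Big(\sigma+\frac{a\sigma^2}2\Big)\|h\|^2,$$

$$-2d(z^+)+2d(z)\le\Big(-\frac{3\sigma}2+\frac{3a\sigma^2}2\Big)\|h\|^2+\frac{2\sigma a^2}{\ell^2}\|g\|^2.$$

Therefore

$$W^+\le W-\frac{\|g\|^2}{24\ell}-\frac{\|h\|^2}{32a}\le W-\frac\Gamma{16\kappa}\le\Big(1-\frac1{32\kappa}\Big)W.$$

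After $\lceil32\kappa\log_+(2\Gamma_0/\tau')\rceil$ updates, $W\le\tau'$. Each further update lowers $W$ by more than $\tau'/(16\kappa)$, so there are at most $16\kappa$ of them. One last evaluation verifies the certificate. □

#### A.2.3 Charging steps to descent and prediction error

*Proof of Theorem 4.3.* Let $c_0=w_0,c_1,\dots$ be the centers. Write $D_j,\mathcal E_j,R_j$ for the quantities of phase $j$, and call a phase *complete* if it moves the center. Put $\Delta_N=\Delta+2\kappa\lambda E_N/N^2$.

**Descent.** Every complete phase satisfies

$$P_\lambda(c_{j+1})+\ell\|c_{j+1}-c_j\|^2\le P_\lambda(c_j)-\frac{D_j}2+\frac{2\kappa\mathcal E_j}{N^2}.\tag{12}$$

For a move in (a), this follows from Lemma A.2 and $t\ge4N$. For a move in (b), Lemma A.3 gives $\|\hat c_j-c_j\|>2r$, so $D_j\ge4\tau$. Then $Q_{c_j}(c_{j+1})\le Q_{c_j}^*+\tau$ proves (12), even without its last term. Summing over complete phases,

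$$\sum_j\Big(\frac{D_j}2+\ell\|c_{j+1}-c_j\|^2\Big)\le\Delta_N,\qquad\sum_jR_j\le20N^2\Delta_N.\tag{13}$$

**Warm starts.** Suppose phase $j$ reaches (b). The stored pair was last certified at a center $c_i$ with $i\le j$. Define

$$S_j=\frac\ell\tau\sum_{k=i}^{j-1}\|c_{k+1}-c_k\|^2.$$

Different corrections involve disjoint sets of moves, so $\sum_jS_j\le\Delta_N/\tau$. Every move exceeds $r/2$, so $j-i\le2S_j$. By Cauchy–Schwarz,

$$\Gamma_{c_j}(\bar w,\bar z)\le2\tau+4\ell\|c_j-c_i\|^2\le(2+8S_j^2)\tau.$$

By Lemma A.3, the correction costs at most

$$90\kappa\log(2+4S_j)\le90\kappa\log(4\kappa/N)+90NS_j,\tag{14}$$

where we used $2+4S_j\le(4\kappa/N)(1+NS_j/\kappa)$.

**Moves in (a).** Suppose the move occurs at $t=4^kN$. Inequality (4) failed at $t/4$; for $k=1$ this is true because $w_N=c_j$. By Lemma A.2,

$$r\sqrt{N/t}=2^{-k}r<\|w_t-w_{t/4}\|\le\frac{5r}t\sqrt{R_j/\tau}.$$

The phase therefore costs at most $t\le25R_j/(N\tau)$.

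**Moves in (b).** Here $\|w_{t_N}-c_j\|\le r$ and $\|\hat c_j-c_j\|>2r$. Lemma A.2 and $t_N>2\kappa$ imply $R_j>4\kappa^2\tau$. Using (14), $N\le2\kappa$, and $\log(4s)\le3s/2$, the phase costs at most

$$8\kappa+90\kappa\log\frac{4\kappa}N+90NS_j\le\frac{151\kappa^2}N+90NS_j\le\frac{38R_j}{N\tau}+90NS_j.$$

**Total.** At most one phase is incomplete. Since $4\kappa/N\le\sqrt\kappa$, it costs at most $45\kappa\log(2\kappa)$, plus $90NS_j$ if it reaches (b). By (13), the total is at most

$$(38\cdot20+90)N\Delta_N/\tau+45\kappa\log(2\kappa),$$

which is (7). □

*Proof of Theorem 4.4.* **Output.** On entering (c), we have $\|\hat c-c\|\le4r$. The returned pair has $\Gamma_c\le\tau/\kappa$, so

$$\|w-c\|\le5r,\qquad\|\nabla_wH_c(w,\xi)\|\le\ell r,\qquad\lambda\kappa\|\nabla_zf(x,\xi)\|\le\ell r.$$

Differentiating (2) and applying (10) gives $\|\nabla P_\lambda(w)\|\le12\ell r$. This proves (8).

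**Initial and final corrections.** Lemma A.1 at $u=c=w_0$ gives $\|\nabla_wH_{w_0}(w_0,\xi_0)\|^2\le8\ell\kappa\Delta$. Hence the initial certificate is at most $5\kappa\Delta$. Since

$$\log_+(10\kappa\Delta/\tau)\le\log(10\kappa^2)+\Delta/(\kappa\tau),$$

Lemma A.3 bounds the two corrections together by $O(\kappa\log(2\kappa)+\Delta/\tau)$ steps.

**The run without predictions.** Here (12) holds without errors, so there are $O(1+\Delta/\tau)$ phases and $\sum_jS_j\le\Delta/\tau$. Phase $j$ costs at most $90\kappa\log(2+4S_j)\le90\kappa(1+2S_j)$. This run terminates within $O(\kappa+\kappa\Delta/\tau)$ steps.

**Doubling.** Let $N_*$ be the last damping used, with $N_*=2\kappa$ for the run without predictions. Summing (6) gives

$$T=O\big(N_*\Delta/\tau+\kappa\log^2(2\kappa)\big),\qquad N_*\le2\kappa.$$

If there was only one run, then $N_*\le5\sqrt\kappa$. Otherwise a run with $N\ge N_*/2$ exceeded its budget, and comparing (6) with (7) gives $N^2\Delta<2\kappa\lambda E$. In both cases $N_*\le5\sqrt{\kappa(1+\lambda E/\Delta)}$, which proves (9).

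Finally, an average gap of at most $\delta$ gives $E\le\delta T$. The last claim follows from (9) and

$$\frac{C\ell}{\epsilon^2}\sqrt{\kappa\Delta\lambda\delta T}\le\frac T2+\frac{C^2\ell^2\kappa\Delta\lambda\delta}{2\epsilon^4}.\qquad\square$$

### A.3 Proofs for the Lower Bound

Auxiliary notation is local to this subsection. Fix $\nu\in(0,1]$. For a function $\bar f$, write $\Phi(x)=-\min_z\bar f(x,z)$ and $\bar G=\bar f+\Phi$. We call $(\bar f,\bar\pi)$ a *$(T,\Delta_0,\delta_0)$-chain* if the following hold.

- **(C1)** $\bar f$ is $\bar L$-smooth for an absolute constant $\bar L\ge1$. In $z$, it attains its minimum and is PL with constant $\nu/20$.
- **(C2)** $\Phi(0)-\inf\Phi+\bar G(0,0)\le\Delta_0$, and $\bar G(x,\bar\pi(x))\le\delta_0$ for all $x$.
- **(C3)** There are coordinate subspaces $\{0\}=V_0\subset\dots\subset V_T$ such that, for $t<T$ and $(x,z)\in V_t$, both $\nabla\bar f(x,z)$ and $(0,\bar\pi(x))$ lie in $V_{t+1}$.
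- **(C4)** $\|\nabla\Phi(x)\|\ge1$ whenever $(x,z)\in V_T$.

#### A.3.1 Exact predictions

**Lemma A.4.** *For every integer $n\ge1$, there is a $(T,336n,0)$-chain with $T\ge n\nu^{-1/2}-1$.*

*Proof.* Let $J=\lceil n\nu^{-1/2}\rceil$. On $\mathbb R^{J+1}$, define

$$\psi(x)=\frac{\sqrt\nu}2(x_1-1)^2+\frac12\sum_{i=1}^J(x_{i+1}-x_i)^2+\nu\sum_{i=1}^J\Upsilon(x_i),\qquad\Upsilon(s)=120\int_1^s\frac{t^2(t-1)}{1+t^2}\,dt.$$

Carmon et al. (2021, Lemmas 2 and 3) prove that $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and $\Upsilon'$ is $O(1)$-Lipschitz. They also prove that $\|\nabla\psi(x)\|>\nu^{3/4}/4$ whenever $x_J=x_{J+1}=0$.

Let $\mathcal A(x)=(\nu^{1/4}(x_1-1),x_2-x_1,\dots,x_{J+1}-x_J)$, and set

$$f_0(x,z)=\frac\nu2\|z\|^2-\langle z,\mathcal A(x)\rangle-\sum_{i=1}^J\Upsilon(x_i).$$

This function is $O(1)$-smooth and $\nu$-strongly convex in $z$. Its minimizer is $\mathcal A(x)/\nu$, and its minimum is $-\psi(x)/\nu$. Its initial gap, as defined in (C2), is at most $\nu^{-1/2}+10J$.

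Take $\bar f=s^2f_0(\cdot/s)$ with $s=4\nu^{1/4}$, and let $\bar\pi$ be its exact minimizer. Let $V_t$ contain the first $t$ coordinates of each of $x$ and $z$, and put $T=J-1$. The form of $\mathcal A$ and $\Upsilon'(0)=0$ give (C3). The scaling gives (C4) and an initial gap of at most $16+160\sqrt\nu J\le336n$. □

#### A.3.2 Inexact predictions

**Lemma A.5.** *For integers $n\ge1$ and $M\in[\nu^{-1/2},\nu^{-1}]$, there is a $(T,13n,7M\nu)$-chain with $T\ge nM/4-1$.*

The construction has $n$ blocks, each encoding a smoothed maximum of $M$ coordinates. A prediction reveals one maximizing coordinate. A masking term hides the others from the gradient oracle until an auxiliary chain of length $M$ has been traversed. That chain also supplies the gradient needed for PL, while adding only $O(M\nu)$ to the prediction gap.

*Proof.* **Construction.** Put $\theta=M\nu$, so $1/M\le\sqrt\nu\le\theta\le1$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $C_\chi=1+\sup\chi'$ and $\zeta(t)=1-e^{-t}$.

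One block has an upper variable $x\in\mathbb R^M$, a gate $m\in[0,1]$, and an auxiliary variable $u=(p,k)$ in

$$Z=\Sigma\times[0,\sqrt\nu]^M\times[0,1],\qquad\Sigma=\Big\{p\in\mathbb R_+^M:\sum_ip_i\le\sqrt M\Big\}.$$

With $\bar k_0=1$ and $\bar k_i=k_i/\sqrt\nu$, define

$$K(k)=\nu\sum_{i=1}^{M+1}\big[\bar k_i-(1-\chi(\bar k_{i-1}))\zeta(\bar k_i)\big].$$

On $Z$, we have $0\le K\le M\nu+\sqrt\nu\le2\theta$ and

$$\partial_iK=\sqrt\nu\big[1-(1-\chi(\bar k_{i-1}))e^{-\bar k_i}+\chi'(\bar k_i)\zeta(\bar k_{i+1})\big]\in[0,C_\chi\sqrt\nu].\tag{15}$$

The last summand is absent for $i=M+1$. Set

$$a=2\chi(m),\qquad b=3\chi(2m),\qquad\rho=\frac a{\sqrt M}\mathbf 1-x,\qquad h_0(p)=\langle p,\rho\rangle-\frac\nu2\|p\|^2.$$

Thus $a>0$ implies $b=3$, and $m\le1/4$ implies $a=b=0$. The block payoff is

$$h(m,x,u)=h_0(p)-a-\underbrace{\frac{a(1-\chi(k_{M+1}))}M\sum_{i=1}^M\zeta(\sqrt Mp_i)}_{\text{mask}}-\underbrace{\frac\theta2\Big(b-\frac{K(k)}\theta\Big)_+^2}_{\text{chain term}}.$$

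It is nondecreasing in every $k_i$. At the top corner $k^*$ of the box, the mask vanishes. Hence $(p^*,k^*)$ maximizes $h$, where $p^*$ maximizes $h_0$ on $\Sigma$.

For $x=(x^1,\dots,x^n)$ and $u\in Z^n$, put

$$m_1=1,\qquad m_{j+1}=\frac1M\sum_{i=1}^M\chi(\sqrt Mx_i^j),\qquad\mathcal H(x,u)=\sum_{j=1}^nh(m_j,x^j,u^j).$$

For an absolute constant $\Lambda$ chosen below, define the unconstrained objective

$$\bar f(x,z)=\min_{u\in Z^n}\Big\{\frac\Lambda2\|u-z\|^2-\mathcal H(x,u)\Big\}.\tag{16}$$

Then $\Phi(x)=\max_u\mathcal H(x,u)$, and

$$\bar G(x,z)\le\Phi(x)-\mathcal H(x,z)\qquad\text{for }z\in Z^n.\tag{17}$$

**Smoothness.** By (15), $\|\nabla K\|=O(\sqrt\theta)$, and $\nabla^2K$ is tridiagonal with $O(1)$ entries. The gradient of the chain term in $(b,k)$ is

$$(b-K/\theta)_+\,(\theta,-\nabla K).$$

The scalar factor is at most $3$ and is $O(\theta^{-1/2})$-Lipschitz. The vector factor has norm $O(\sqrt\theta)$ and is $O(1)$-Lipschitz. Their product is therefore bounded and $O(1)$-Lipschitz.

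The functions $a$, $b$, $\chi(k_{M+1})$, $\sum_ip_i/\sqrt M$, $M^{-1}\sum_i\zeta(\sqrt Mp_i)$, and $m_{j+1}$ all have $O(1)$ values, gradients, and Hessians. The remaining expression $-\langle p,x\rangle-\frac\nu2\|p\|^2$ is an $O(1)$-smooth quadratic. Each block of variables occurs in at most two summands. Thus $\nabla\mathcal H$ is $L_0$-Lipschitz on $\mathbb R^{nM}\times Z^n$ for an absolute $L_0$.

Take $\Lambda=\max\{2L_0,6C_\chi\}$. Problem (16) is $(\Lambda/2)$-strongly convex, so its minimizer $u=u(x,z)$ is $O(1)$-Lipschitz. By Danskin's theorem,

$$\nabla\bar f(x,z)=\big(-\nabla_x\mathcal H(x,u),\ \Lambda(z-u)\big),\tag{18}$$

which is $O(1)$-Lipschitz.

**PL inequality.** Let $\eta=\Lambda(u-z)=-\nabla_z\bar f$. In each block, writing $(\eta_p,\eta_k)$ for its part of $\eta$, optimality in (16) gives

$$\langle\nabla_uh-(\eta_p,\eta_k),u'-u\rangle\le0\qquad\text{for all }u'\in Z.\tag{19}$$

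If $k\ne k^*$, take the first coordinate $k_i$ below its upper limit. Then $\bar k_{i-1}=1$, and increasing $k_i$ is feasible. By (15) and (19),

$$\|\eta_k\|\ge\sqrt\nu\,(b-K/\theta)_+.\tag{20}$$

The block gap $\max h-h$ is the sum of three terms: $h_0(p^*)-h_0(p)$, the mask, and the excess of the chain term over its value at $k^*$. There are two cases.

*Case 1: $a(1-\chi(k_{M+1}))=0$.* The mask vanishes and $\nabla_ph=\nabla h_0$. Strong concavity and (19) bound the first term by $\|\eta_p\|^2/(2\nu)$. The third is zero if $k=k^*$, and otherwise is at most $\|\eta_k\|^2/(2\nu)$ by (20).

*Case 2: $a(1-\chi(k_{M+1}))>0$.* Now $b=3$ and $k\ne k^*$, so $\|\eta_k\|^2\ge\nu$. The entries of $\nabla h_0-\nabla_ph$ lie in $[0,2/\sqrt M]$, so its inner product with $p^*-p$ is at most $2$. The three terms are therefore at most $2+\|\eta_p\|^2/(2\nu)$, $2$, and $9/2$.

In both cases the block gap is at most $9\|(\eta_p,\eta_k)\|^2/\nu$. Summing over blocks,

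$$\bar G(x,z)=\Phi(x)-\mathcal H(x,u)+\frac{\|\eta\|^2}{2\Lambda}\le\frac{10}\nu\|\eta\|^2.$$

This proves (C1).

**Initial gap and predictor.** We have $\Phi(0)\le0$ and $\Phi(x)\ge\mathcal H(x,0)\ge-13n/2$. By (17), the initial gap is at most $13n$.

Given $x$, let $J$ be the largest $j\le n$ with $m_j>1/4$. Define $\bar\pi(x)\in Z^n$ blockwise:

- For $j<J$, use $(p^*,k^*)$.
- For $j>J$, use $(p^*,0)$, which is optimal because $a=b=0$.
- For $j=J$, use $k=0$. If $\max_i\rho_i>0$, use $p=\sqrt Me_i$ for the least maximizing index $i$. Otherwise use $p=0$.

Only block $J$ can be suboptimal, and its $p$ maximizes $\langle p,\rho\rangle$ on $\Sigma$. The quadratic term, mask, and chain term lose at most $\theta/2$, $2/M$, and $9\theta/2$. By (17), the prediction gap is at most $7\theta$. This proves (C2).

**Coordinate discovery.** For $1\le j\le n$ and $0\le i\le\lfloor M/4\rfloor$, let $V_{j,i}$ contain all coordinates of the blocks before $j$. In block $j$, it contains the first $i$ coordinates of $x^j$ and of each of the $p$- and $k$-parts of $z^j$. Order these subspaces lexicographically, so that $T=n(\lfloor M/4\rfloor+1)-1$.

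Fix $(x,z)\in V_{j,i}$ and let $u=u(x,z)$. Decreasing a positive coordinate of $u$ is always feasible. Thus (19) gives, for every coordinate $l$,

$$z_l=0\ \text{and}\ u_l>0\quad\Longrightarrow\quad\Lambda u_l\le\partial_{u_l}h.\tag{21}$$

Every block after $j$ has gate at most $1/4$ and zero upper variable. There $a$, $b$, and their derivatives vanish, and (21) forces $u=0$. These blocks contribute nothing to (18).

In block $j$, (15) and (21) give $\Lambda k_l\le3C_\chi\sqrt\nu$ for $i<l\le M$, and $\Lambda k_{M+1}\le3C_\chi$. Hence $\bar k_l\le1/2$ for $i<l\le M$, and $k_{M+1}\le1/2$. Both $\chi$ and $\chi'$ vanish at these arguments. It follows that, for $i+2\le l\le M+1$,

$$\partial_{k_l}h\le3\sqrt\nu\,\zeta(\bar k_l)\le3k_l.$$

By (21), all these $k_l$ are zero, including $k_{M+1}$. For $l>i$, we then have

$$\partial_{p_l}h=\frac a{\sqrt M}\zeta(\sqrt Mp_l)-\nu p_l\le2p_l,$$

so $p_l=0$. By (18), the gradient lies in the next subspace.

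For the predictor, note that $J\le j$ and that all blocks after $j$ receive zero. If $J=j$, the entries $\rho_l$ with $l>i$ are equal, so the least maximizing index is at most $i+1$. If $J<j$, those entries vanish, and so do the corresponding entries of $p^*$. This proves (C3).

**Large gradient.** On $V_T$ we have $m_{n+1}\le1/4$. Let $j$ be the first index with $m_{j+1}<1$. Then $m_j=1$, so $a=2$ in block $j$. Some $x_i^j<1/\sqrt M$, and hence $\rho_i>1/\sqrt M$.

If the sum constraint at $p^*$ were inactive, optimality would give $p_i^*\ge\rho_i/\nu>\sqrt M$, which is infeasible. Thus $\sum_ip_i^*=\sqrt M$, and $\|p^*\|\ge1$.

Since $\partial_ah\le0$ and $\partial_bh\le0$, the payoff is nonincreasing in its gate. Each gate is nondecreasing in $x$. By (C1) and Appendix A.2.1, $\Phi$ is differentiable, so $\nabla\Phi(x)=\nabla_x\mathcal H(x,u^*)$ at any maximizer $u^*$. Consequently $\partial\Phi/\partial x_l^j\le-p_l^*$ for every $l$. This proves (C4). □

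#### A.3.3 Scaling and arbitrary deterministic algorithms

*Proof of Theorem 4.5.* Here $\ell=3\lambda L$. Set

$$\nu=\frac{20\bar L}\kappa,\qquad s=\frac{2\bar L\epsilon}{\lambda L},\qquad\omega=\frac{\lambda Ls^2}{\bar L}=\frac{12\bar L\epsilon^2}\ell,$$

$$n=\Big\lfloor\frac\Delta{336\omega}\Big\rfloor,\qquad M=\Big\lfloor\frac1\nu\min\Big\{1,\frac{\lambda\delta}{7\omega}\Big\}\Big\rfloor.$$

For large enough $C_0$, we have $\nu\le1$ and $n\ge8$. Use Lemma A.5 if $M\ge\nu^{-1/2}$, and Lemma A.4 otherwise. The resulting chain satisfies $\omega\Delta_0\le\Delta$, $\omega\delta_0\le\lambda\delta$, and

$$T\ge\frac n8\max\{M,\nu^{-1/2}\}\ge\frac n{24}\big(M+1+\nu^{-1/2}\big)\ge c_0\mathcal T(\delta)$$

for an absolute $c_0$.

For matrices $U,U'$ with orthonormal columns, define

$$f(x,z)=\frac\omega\lambda\,\bar f\Big(\frac{U^\top x}s,\frac{U'^\top z}s\Big),\qquad F=-\lambda f,\qquad\pi(x)=sU'\bar\pi\Big(\frac{U^\top x}s\Big).$$

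Then $f$ is $L$-smooth and PL with constant $L/\kappa$, and $P_\lambda(x,y)=\omega\Phi(U^\top x/s)$. By (C2), Assumption 4.2 holds and every prediction gap is at most $\delta$.

It remains to choose $U$ and $U'$. Take ambient dimensions exceeding those of the chain by $T+1$. Pad the algorithm to $T$ calls, and treat its output as query $T+1$.

Suppose the columns indexed by $V_t$ are fixed when query $t+1$ arrives. Require all remaining columns of $U$ and $U'$ to be orthogonal to the respective components of that query. The query then maps into $V_t$. If $t<T$, fix the new columns indexed by $V_{t+1}$, respecting all orthogonality requirements so far. By (C3), the fixed columns determine the entire answer.

After the output, complete $U$ and $U'$ subject to the same requirements. All answers agree with this one instance and this one predictor. The output maps into $V_T$, so (C4) gives

$$\|\nabla P_\lambda(w)\|\ge\omega/s=2\epsilon.\qquad\square$$
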